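# Nuclear Norm Regularized Least Squares in $\widetilde O(\ell+r\sqrt\varkappa)$ Matrix–Vector Products: A Rank-Adaptive Block Krylov Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\frac12\|CX-D\|_F^2+\mu\|X\|_*$, where $D$ has $\ell$ columns and the solution $X_{\rm opt}\neq0$ has rank $r$. Up to logarithmic factors, the block Paige–Saunders method takes $\ell\sqrt\varkappa$ matrix–vector products with $C$ and $C^T$, where $\varkappa$ is the condition number of $C^TC+\mu\|X_{\rm opt}\|_2^{-1}I$. We give a deterministic, parameter-free method that takes $3\ell+\widetilde O(r\sqrt\varkappa)$ products. Neither full column rank of $C$ nor strict complementarity is required. A randomized variant, given bounds on the problem parameters, replaces $\ell$ by the number of singular values of $C^TD$ above $\mu/2$, again up to logarithmic factors. We also show that, over problems with $\operatorname{cond}(C^TC)\le\kappa$, $\kappa\geq4$, every randomized algorithm needs $\Omega(\ell+r\sqrt\kappa\log(1/\varepsilon))$ products when $\ell$ is large and the relative accuracy satisfies $\varepsilon\le\ell^{-6}$. In that regime the method is optimal up to logarithmic factors. All bounds count products only, in exact arithmetic and with the projected problems solved exactly.

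**Key words:** Nuclear norm regularization; Block Krylov subspace; Matrix–vector complexity; Singular value decay

**AMS:** 65F10, 65Y20, 90C06, 90C25

## 1 Introduction

Given $C\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m\times\ell}$ and $\mu>0$, the nuclear norm regularized least squares (NNRLS) problem is

$$\min_{X\in\mathbb R^{n\times\ell}}\Big\{f(X):=\tfrac12\|CX-D\|_F^2+\mu\|X\|_*\Big\}.\tag{1}$$

It is a standard model in multivariate regression [22] and multi-task learning [18], where $\ell$ counts the responses or tasks. The purpose of the penalty is to make the rank $r$ of the solution $X_{\rm opt}$ much smaller than $\ell$. One would therefore like a solver whose cost is governed by $r$.

Existing solvers fall mainly into two groups. Those in the first group are accelerated but work on all $\ell$ columns at every step. They include accelerated proximal gradient methods [18] and the block Paige–Saunders bidiagonalization (PSB) method of Feng [8]. Feng proved that the block Krylov subspace approaches $X_{\rm opt}$ at the conjugate gradient rate associated with

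$$\varkappa=\operatorname{cond}\Big(C^TC+\frac{\mu}{\|X_{\rm opt}\|_2}I\Big).$$

Each step costs $2\ell$ products. Feng observed that the method loses its advantage as $\ell$ grows, and left Krylov methods for large $\ell$ as an open problem.

Solvers in the second group use updates of rank $r$ but are not accelerated. Allen-Zhu, Hazan, Hu and Li [1] assume strong convexity, and Garber [10] assumes quadratic growth. Both obtain iteration counts linear in a condition number, and [10] discusses the difficulty of obtaining its square root. Acceleration with low-rank projections is known locally, in a neighborhood determined by a spectral gap [9]. Other approaches include active subspaces [12] and reweighted Krylov methods [11]. For $\kappa=\operatorname{cond}(C^TC)$, the best global product count that we know from this literature is $\min\{\ell\sqrt\varkappa,\ \ell+r\kappa\}$, up to logarithms.

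We show that for (1) acceleration and low-rank steps can be combined. Call $X$ an *$\varepsilon$-solution* if $f(X)-f(X_{\rm opt})\le\varepsilon f(0)$, where $0<\varepsilon<1$, and put

$$K=\min\big\{\operatorname{cond}(C^TC)^{1/2},\ \|C\|_2\|D\|_2/\mu\big\}<\infty .$$

Our main result, Theorem 1, is that a parameter-free method finds an $\varepsilon$-solution with

$$3\ell+O\Big(L\,r\sqrt\varkappa\,\log\frac{2\varkappa}\varepsilon\Big),\qquad L=\log(2K)\,\log\Big(2K\log\frac e\varepsilon\Big),\tag{2}$$

products with $C$ and $C^T$. Theorem 2 treats the case where even forming $C^TD$ is too expensive. If $C^TD$ has at most $d$ singular values above $\mu/2$, a randomized variant with suitable input parameters uses $\widetilde O(d+r\sqrt\varkappa)$ products with $C$, $D$ and their transposes. Here $\widetilde O$ hides logarithms of $K$, $1/\varepsilon$ and $\ell$. Theorem 3 shows that, at high accuracy, neither term can be avoided in the worst case.

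The proof combines two facts. First, adding only the residual of the projected solution to the search space already gives the rate $\sqrt\varkappa$. Second, *every* projected solution has geometrically decaying singular values, however poor the search space is. Its residual can therefore be compressed to few vectors.

Several ingredients have precedents. Expansion by residuals is used for Tikhonov problems in [13], and compression of block residuals in [20]. Deriving acceleration from orthogonality of gradients goes back to Nemirovsky and Yudin [16]; see also [7]. The decay estimate adapts the Cayley transform argument for Lyapunov equations [17, 2], and the passage from summable errors to linear convergence is familiar from [4]. For one linear system, randomized lower bounds of the optimal order are due to Dereziński, Epperly and Meyer [6] and Shamir [21]. We use the rotational invariance idea of [5, 6], together with a theorem of Braverman, Hazan, Simchowitz and Woodworth [3].

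Section 2 collects preliminaries. Section 3 presents and analyzes the method, Section 4 gives the variant, Section 5 proves the lower bounds, and Section 6 concludes. We write $\mathcal R(A)$ for the range of $A$ and $\langle A,B\rangle=\operatorname{trace}(A^TB)$. The $i$-th largest singular value is $\sigma_i(A)$, taken to be zero beyond the rank, and $[A]_b$ is the SVD truncated to $b$ terms. A *product* always means a product with one vector. As in the analysis of [8], arithmetic is exact and projected problems are solved exactly.

## 2 Preliminaries

### 2.1 Problem parameters

Let $H=C^TC$, $G=C^TD$ and $\lambda=\lambda_{\min}(H)$. If $\|G\|_2\le\mu$, then zero is the unique solution of (1) and of every projected problem. In Sections 2–4 we therefore assume $\|G\|_2>\mu$. We fix a solution with compact SVD

$$X_{\rm opt}=\sum_{i=1}^r\sigma_iu_iv_i^T,\qquad\sigma_1\ge\dots\ge\sigma_r>0 .$$

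Let $r_0\geq1$ be the number of singular values of $G$ that exceed $\mu$. Optimality gives $\|G-HX_{\rm opt}\|_2\le\mu$, so $r_0\le r$ by Weyl's inequality. Put

$$\nu=r_0\big(1+\lfloor\log_2K\rfloor\big).$$

The rescaling $(C,\mu,X)\mapsto(C/c,\mu/c,cX)$ preserves $r$, $r_0$, $\varkappa$, $K$ and the subspaces generated by our algorithms. In the proofs of Sections 2–4 we thus take $\|C\|_2=1$. Then

$$K=\min\{\lambda^{-1/2},\|D\|_2/\mu\}\ge1,\qquad \lambda+\mu/\sigma_1\ge1/\varkappa .\tag{3}$$

### 2.2 Optimality conditions for projected problems

Call a pair of subspaces $\mathcal W\subseteq\mathbb R^n$, $\mathcal V\subseteq\mathbb R^\ell$ *admissible* if $G\mathcal V\subseteq\mathcal W$. Let $P$ and $Q$ be the orthogonal projectors onto the complements $\mathcal W^\perp$ and $\mathcal V^\perp$. A *projected solution* is a minimizer $X$ of $f$ subject to $PX=0$ and $XQ=0$. Its *residual* and *gap* are

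$$R=PHX,\qquad g=f(X)-f(X_{\rm opt}).$$

If $W$ and $V$ are orthonormal bases of the two subspaces, then $X=WYV^T$, where $Y$ minimizes

$$\tfrac12\langle Y,W^THWY\rangle-\langle W^TGV,Y\rangle+\mu\|Y\|_* .$$

Hence $X$ and $R$ require no further products once $HW$ and $GV$ are known.

The optimality condition for $Y$ reads $(I-P)(G-HX)(I-Q)=\mu S$, where

$$\|S\|_2\le1,\qquad\langle S,X\rangle=\|X\|_*,\qquad PS=0,\qquad SQ=0 .$$

Since $PG(I-Q)=0$ and $XQ=0$, it follows that

$$G-HX=\mu S-R+GQ .\tag{4}$$

Expand the quadratic part of $f$ at $X$, and use (4) and $\langle R-GQ,X\rangle=0$. For every $Z$ this gives

$$f(Z)-f(X)=\tfrac12\|C(Z-X)\|_F^2+\mu\big(\|Z\|_*-\langle S,Z\rangle\big)+\langle R-GQ,Z\rangle .\tag{5}$$

In particular,

$$f(Z)-f(X)\ge\tfrac12\|C(Z-X)\|_F^2\qquad\text{if }PZ=0\text{ and }ZQ=0 .\tag{6}$$

These statements also apply to $X_{\rm opt}$, which is a projected solution for the pair $(\mathbb R^n,\mathbb R^\ell)$.

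## 3 A rank-adaptive block Krylov method for NNRLS

The method starts from the same block as the block PSB method. After that, it adds only the dominant left singular vectors of the current residual. It uses $\mathcal V=\mathbb R^\ell$, so that $Q=0$. A subscript $t$ marks the quantities belonging to $\mathcal W_t$.

> **Algorithm 1** A rank-adaptive block Krylov method for NNRLS (1).
>
> **Input:** $C$, $D$, $\mu$. **Output:** $X_0,X_1,\dots$
>
> 1. Compute $G=C^TD$ and set $\mathcal W_0=\mathcal R(G)$.
> 2. For $t=0,1,2,\dots$:
>    - Compute a minimizer $X_t$ of $f$ over $\mathcal R(X)\subseteq\mathcal W_t$, and its residual $R_t=P_tHX_t$.
>    - Find the least $b_t\geq0$ with $\|R_t-[R_t]_{b_t}\|_F\le\|R_t\|_F/(t+2)$.
>    - Set $\mathcal W_{t+1}=\mathcal W_t+\mathcal R([R_t]_{b_t})$.

Forming $G$ takes $\ell$ products, and applying $H$ to a new basis vector takes two. Thus $X_t$ costs at most $3\ell+2\sum_{s<t}b_s$ products.

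### 3.1 Convergence analysis

The analysis rests on three lemmas. We state them for general admissible pairs, because Section 4 needs that generality. Define

$$\delta=\|PX_{\rm opt}\|_F,\qquad\alpha^2=\mu\sum_i\sigma_i\|Pu_i\|_2^2,\qquad\beta^2=\mu\sum_i\sigma_i\|Qv_i\|_2^2,$$

and the error measure

$$\Psi=g+\tfrac12(\lambda\delta^2+\alpha^2).$$

None of these quantities increases when the subspaces are enlarged. The first lemma replaces strong convexity: the nuclear norm itself supplies curvature in the directions outside $\mathcal W$.

**Lemma 1.** *For every admissible pair,*

$$g+\frac{\delta^2}{2\varkappa}\ \le\ \Psi\ \le\ \langle GQ-R,X_{\rm opt}\rangle-\frac{\beta^2}2 .$$

*Proof.* We have $\delta^2=\sum_i\sigma_i^2\|Pu_i\|_2^2\le\sigma_1\alpha^2/\mu$. With (3), this gives the first inequality.

Since $S=(I-P)S(I-Q)$ and $\|S\|_2\le1$,

$$u_i^TSv_i\le\sqrt{(1-\|Pu_i\|_2^2)(1-\|Qv_i\|_2^2)}\le1-\tfrac12\|Pu_i\|_2^2-\tfrac12\|Qv_i\|_2^2 .$$

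Hence $\mu(\|X_{\rm opt}\|_*-\langle S,X_{\rm opt}\rangle)\ge\frac12(\alpha^2+\beta^2)$. Also $\|C(X_{\rm opt}-X)\|_F^2\ge\lambda\delta^2$, because $PX=0$. Substituting both bounds into (5) with $Z=X_{\rm opt}$ gives the second inequality. ∎

The second lemma bounds the sum of many successive residuals.

**Lemma 2.** *Let $(\mathcal W_0,\mathcal V)$ be admissible, and let $\mathcal W_{t+1}=\mathcal W_t+\mathcal R([R_t]_{b_t})$ for arbitrary $b_t\geq0$. Put $T_t=R_t-[R_t]_{b_t}$. For $0\le s<k$, let $\eta=\big(\sum_{t=s+1}^k\|R_t\|_F^2\big)^{1/2}$. Then*

$$\eta\le\sqrt{2g_s}+\Big(\sum_{t=s}^{k-1}\|T_t\|_F^2\Big)^{1/2},\tag{7}$$

$$\Big|\sum_{t=s+1}^k\langle R_t,X_{\rm opt}\rangle\Big|\le\delta_s\Big(\eta+\sum_{t=s+1}^k\|T_t\|_F\Big).\tag{8}$$

*Proof.* The range of $R_{t-1}$ is orthogonal to $\mathcal W_{t-1}$, and its leading $b_{t-1}$ singular directions are the ones added to form $\mathcal W_t$. So $P_tHX_{t-1}=P_tR_{t-1}=T_{t-1}$, and

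$$R_t=P_tH(X_t-X_{t-1})+T_{t-1}.$$

By (6), the squared Frobenius norm of the first term is at most $\|C(X_t-X_{t-1})\|_F^2\le2(g_{t-1}-g_t)$. Telescoping and Minkowski's inequality give (7).

The range of $[R_t]_{b_t}$ lies in $\mathcal W_{t+1}\cap\mathcal W_t^\perp$, so these matrices are mutually orthogonal. Their sum over $s<t\le k$ therefore has Frobenius norm at most $\eta$. Since $R_t=P_sR_t$ for $t>s$, the Cauchy–Schwarz inequality gives (8). ∎

The third lemma controls the block size.

**Lemma 3.** *For every admissible pair, each projected solution satisfies*

$$\sigma_{i+\nu}(X)\le\tfrac19\,\sigma_i(X),\qquad i\ge1 .\tag{9}$$

*For every integer $j\ge0$, its residual satisfies*

$$\|R-[R]_{r+j\nu}\|_F\le9^{-j}K\sqrt{2g},\qquad\|R-[R]_{j\nu}\|_F\le9^{-j}K\sqrt{2f(0)} .\tag{10}$$

*Moreover, $\varkappa\le2K^2$.*

*Proof.* We may assume $X\ne0$. Let $X=U\Sigma V^T$ be its compact SVD, and put $A=U^THU$. The conditions on $S$ force $SV=U$. Since $U^TR=0$ and $QV=0$, equation (4) yields

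$$A\Sigma+\mu I=U^TGV .\tag{11}$$

*Step 1: the spectrum of $A$.* Let $Y=DV-CU\Sigma$. By (11), $(CU)^TY=\mu I$, and so

$$V^TD^TDV=Y^TY+2\mu\Sigma+\Sigma A\Sigma .$$

It follows that $\|Y\|_2\le\|D\|_2$ and $2\mu\|X\|_2\le\|D\|_2^2$. For any vector $x$,

$$\mu\|x\|_2=\|Y^TCUx\|_2\le\|D\|_2\|CUx\|_2 .$$

Together with $\lambda I\preceq A\preceq I$, this gives

$$K^{-2}I\preceq A\preceq I .\tag{12}$$

Applied to $X_{\rm opt}$, the bound on $\|X\|_2$ gives $\sigma_1/\mu\le\|D\|_2^2/(2\mu^2)$. Hence $\varkappa\le\min\{1/\lambda,\,1+\sigma_1/\mu\}\le2K^2$.

*Step 2: inertia.* Suppose that $Vx$ is orthogonal to the $r_0$ leading right singular vectors of $G$. Then $x^TU^TGVx\le\mu\|x\|_2^2$, so $x^TA\Sigma x\le0$ by (11). Such $x$ form a subspace of codimension at most $r_0$. Therefore $A\Sigma+\Sigma A$ has at most $r_0$ positive eigenvalues.

*Step 3: decay.* For $p>0$ let $F_p=(A-pI)(A+pI)^{-1}$. Then

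$$\Sigma-F_p\Sigma F_p=2p\,(A+pI)^{-1}(A\Sigma+\Sigma A)(A+pI)^{-1}.$$

By Step 2, $\Sigma\preceq F_p\Sigma F_p+E_p$ for some $E_p\succeq0$ of rank at most $r_0$. Apply this inequality successively with $p=2\cdot4^{-i}$ for $i=1,\dots,1+\lfloor\log_2K\rfloor$. We obtain

$$\Sigma\preceq F\Sigma F+E,\qquad\operatorname{rank}E\le\nu,$$

where $F$ is the product of the commuting symmetric contractions $F_p$. By (12), each eigenvalue $a$ of $A$ lies in $[p/2,2p]$ for one of these shifts, and then $|a-p|/(a+p)\le\frac13$. Hence $\|F\|_2\le\frac13$, and Weyl's inequality gives (9).

*Step 4: the residual.* We have $\sigma_i(R)\le\sigma_i(X)$, and (12) gives $\sigma_i(X)\le K\sigma_i(CX)$. By (9), for every integer $h\geq0$,

$$\|R-[R]_{h+j\nu}\|_F\le9^{-j}K\,\|CX-[CX]_h\|_F .$$

For $h=r$, the last norm is at most $\|C(X-X_{\rm opt})\|_F\le\sqrt{2g}$, by the Eckart–Young theorem and (6) applied at $X_{\rm opt}$. For $h=0$, it is at most $\sqrt{2f(0)}$, by (6) with $Z=0$. ∎

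We can now prove the main result.

**Theorem 1.** *For every instance of (1) with $X_{\rm opt}\ne0$, Algorithm 1 has the following properties.*

*(i) For all $t\ge0$,*

$$f(X_t)-f(X_{\rm opt})\le90\,\varkappa^{3/2}\exp\Big(-\frac t{15\sqrt\varkappa}\Big)\big(f(0)-f(X_{\rm opt})\big).$$

*(ii) For all $t\ge0$,* $\ b_t\le\min\big\{\ell,\ r+\nu\lceil\log_9(3K^2(t+2))\rceil\big\}$.

*(iii) It reaches an $\varepsilon$-solution within the number of products stated in (2).*

*(iv) If strict complementarity holds, that is, $\sigma_{r+1}(G-HX_{\rm opt})<\mu$, then $b_t\le r$ for all sufficiently large $t$.*

*Proof.* Put $\rho_t=\|R_t\|_F$ and $\Theta_t=\Psi_t+\rho_t^2$. Since $Q=0$, Lemma 1 gives

$$\Psi_t\le-\langle R_t,X_{\rm opt}\rangle\le\rho_t\delta_t\le\rho_t\sqrt{2\varkappa\Psi_t},\qquad\text{so}\qquad\Psi_t\le2\varkappa\rho_t^2 .\tag{13}$$

(i) Fix $s<k$ and use the notation of Lemma 2. As $\|T_t\|_F\le\rho_t/2$, inequality (7) gives $\eta\le\sqrt{2g_s}+\frac12(\rho_s+\eta)$. Therefore

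$$\eta\le2\sqrt{2g_s}+\rho_s\le3(g_s+\rho_s^2)^{1/2}.$$

Since $\sum_{t\ge1}(t+2)^{-2}<1$, we also have $\sum_{t=s+1}^k\|T_t\|_F\le\eta$. By Lemma 1, $\Theta_s\ge(g_s+\rho_s^2)+\delta_s^2/(2\varkappa)$. Summing the first inequality of (13), then using (8) and the arithmetic–geometric mean inequality, we find

$$\sum_{t=s+1}^k\Theta_t\le2\eta\delta_s+\eta^2\le(3\sqrt{2\varkappa}+9)\,\Theta_s\le14\sqrt\varkappa\,\Theta_s .$$

Thus the tail sums $\tau_s=\sum_{t\ge s}\Theta_t$ satisfy $\tau_s\le15\sqrt\varkappa\,\Theta_s$, and

$$\tau_{s+1}=\tau_s-\Theta_s\le\Big(1-\frac1{15\sqrt\varkappa}\Big)\tau_s .$$

By (13) and (6),

$$\Theta_0\le3\varkappa\rho_0^2\le3\varkappa\|CX_0\|_F^2\le6\varkappa\big(f(0)-f(X_{\rm opt})\big).$$

Since $g_t\le\tau_t$, assertion (i) follows.

(ii) By (13) and $\varkappa\le2K^2$, we have $\sqrt{2g_t}\le2\sqrt\varkappa\,\rho_t\le3K\rho_t$. Hence (10) gives

$$\|R_t-[R_t]_{r+j\nu}\|_F\le3K^2\,9^{-j}\rho_t .$$

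This is at most $\rho_t/(t+2)$ for $j=\lceil\log_9(3K^2(t+2))\rceil$. Also $b_t\le\operatorname{rank}R_t\le\ell$.

(iii) By (i), $t=\lceil15\sqrt\varkappa\log(90\varkappa^{3/2}/\varepsilon)\rceil$ steps suffice. Since $\varkappa\le2K^2$ and $r_0\le r$, assertion (ii) gives $b_s=O(rL)$ for all $s<t$.

(iv) The matrix $\mu S_t=(I-P_t)(G-HX_t)$ has at least $\operatorname{rank}X_t$ singular values equal to $\mu$. On the other hand,

$$\sigma_{r+1}(\mu S_t)\le\sigma_{r+1}(G-HX_{\rm opt})+\sqrt{2g_t},$$

which is less than $\mu$ for large $t$ by (i). Then $b_t\le\operatorname{rank}R_t\le\operatorname{rank}X_t\le r$. ∎

**Remark 3.1.** By induction, $\mathcal W_t$ is contained in the block Krylov subspace $\mathcal K_{t+1}(H,G)$ used by the block PSB method. That subspace can have dimension $(t+1)\ell$. Theorem 1 shows that a part of it of dimension $\ell+\widetilde O(rt)$ retains the $\sqrt\varkappa$ rate, with a worse constant. The stored basis and the number of rows in the projected problem shrink accordingly. Under strict complementarity, the factor $L$ in (2) affects only an initial phase whose length does not depend on $\varepsilon$.

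## 4 Two-sided method

When $\ell$ is very large, the term $3\ell$ in (2) dominates. We now reduce it by projecting on the right as well. The matrix $G$ is never formed, and $D$ is accessed only through products.

> **Algorithm 2** A two-sided method for NNRLS (1).
>
> **Input:** $C$, $D$, $\mu$, a subspace $\mathcal V_0\subseteq\mathbb R^\ell$, and integers $q,k,b$. **Output:** $X$.
>
> 1. Set $\mathcal W=\{0\}$ and $\mathcal V=\{0\}$.
> 2. Repeat the following cycle $q$ times:
>    - Set $\mathcal V\leftarrow\mathcal V_0+G^T\mathcal W$, and then $\mathcal W\leftarrow\mathcal W+G\mathcal V$.
>    - Repeat $k$ times: compute a projected solution for $(\mathcal W,\mathcal V)$ and its residual $R$, and set $\mathcal W\leftarrow\mathcal W+\mathcal R([R]_b)$.
> 3. Output a projected solution for $(\mathcal W,\mathcal V)$.

To find $\mathcal V_0$ we use the following case of [14, Theorem 1]. For any $d\geq1$, randomized subspace iteration takes $O(d\log(2\ell))$ products with $G$ and $G^T$ and returns a matrix $Z$ with at most $d$ orthonormal columns. With probability at least $0.99$,

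$$\|(I-ZZ^T)G\|_2\le\tfrac32\,\sigma_{d+1}(G).\tag{14}$$

**Theorem 2.** *Suppose that $X_{\rm opt}\neq0$ and $\sigma_{d+1}(G)\le\mu/2$. Run Algorithm 2 with $\mathcal V_0=\mathcal R(G^TZ)$ and*

$$q=\lceil\log_{4/3}(2/\varepsilon)\rceil,\qquad k\ge24\sqrt\varkappa,\qquad b\ge\nu\big\lceil\log_9(Kk/\sqrt\varepsilon)\big\rceil .$$

*With probability at least $0.99$ the output is an $\varepsilon$-solution. If $k$ and $b$ are within constant factors of these lower limits, the total number of products with $C$, $C^T$, $D$ and $D^T$ is*

$$O\Big(d\log\frac{2\ell}\varepsilon+r_0\sqrt\varkappa\,\log(2K)\,\log\frac{2K}\varepsilon\,\log^2\frac2\varepsilon\Big).$$

*Proof.* Assume (14). Both subspaces only grow. During every cycle $\mathcal V\supseteq\mathcal R(G^TZ)$, so $GQ=(I-ZZ^T)GQ$ and $\|GQ\|_2\le\frac34\mu$.

For the initial pair $(\{0\},\{0\})$, the projected solution is zero. By (6) at $X_{\rm opt}$, we have $\frac12\lambda\delta^2\le\frac12\|CX_{\rm opt}\|_F^2\le g$. Also $\alpha^2=\mu\|X_{\rm opt}\|_*\le f(X_{\rm opt})$. Thus initially $\Psi\le2f(0)$.

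Consider one cycle, and let primes denote the values just before it. If $\Psi'\le\varepsilon f(0)$, this inequality persists to the end and we are done. We show that otherwise the cycle reduces $\Psi$ to at most $\frac34\Psi'$.

Since $\mathcal V\supseteq G^T\mathcal W'$, we have $GQ=P'GQ$. Hence

$$\langle GQ,X_{\rm opt}\rangle=\sum_i\sigma_i(P'u_i)^T(GQ)(Qv_i)\le\tfrac34\alpha'\beta\le\tfrac12\beta^2+\tfrac9{16}\Psi' .$$

Index the successive left subspaces of this cycle by $t=0,\dots,k$. Lemma 1 gives

$$\Psi_t\le\tfrac9{16}\Psi'-\langle R_t,X_{\rm opt}\rangle .\tag{15}$$

By the second bound in (10) and the choice of $b$,

$$\|T_t\|_F\le\sqrt{2\varepsilon f(0)}/k\le\sqrt{2\Psi'}/k .$$

Apply Lemma 2 with $s=0$. As $g_0\le\Psi'$ and $k\ge16$, inequality (7) gives $\eta\le\frac54\sqrt{2\Psi'}$. As $\delta_0\le\sqrt{2\varkappa\Psi'}$, the right side of (8) is at most $\frac92\sqrt\varkappa\,\Psi'$. Averaging (15) over $t=1,\dots,k$ and using monotonicity, we obtain

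$$\Psi_k\le\Big(\frac9{16}+\frac{9\sqrt\varkappa}{2k}\Big)\Psi'\le\frac34\Psi' .$$

After $q$ cycles, $g\le\Psi\le\varepsilon f(0)$.

It remains to count products. In the first cycle $\mathcal V$ gains at most $d$ dimensions. In each later cycle it gains at most as many as $\mathcal W$ gained in the preceding one. In any cycle $\mathcal W$ gains at most $kb$ more dimensions than $\mathcal V$. Both final dimensions are therefore at most $qd+q^2kb$. Each basis vector $w$ of $\mathcal W$ needs three products, for $Hw$ and $G^Tw$. Each basis vector $v$ of $\mathcal V$ needs two, for $Gv$. Adding the cost of $\mathcal V_0$ completes the proof. ∎

**Remark 4.1.** Consider the regression model $D=CX_\star+E$ with $\operatorname{rank}X_\star=r_\star$, under the standard tuning condition $\mu\ge2\|C^TE\|_2$ of [15]. Weyl's inequality gives $\sigma_{r_\star+1}(G)\le\mu/2$, so we may take $d=r_\star$, and $r_0\le r_\star$. The entire cost is then $\widetilde O(r_\star\sqrt\varkappa)$ products, and the number of responses enters only through logarithms. Unlike Algorithm 1, Algorithm 2 needs upper bounds on $d$, $r_0$, $\varkappa$ and $K$.

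## 5 Lower bounds

We now allow arbitrary adaptive randomized algorithms. They know $D$ and $\mu$ and may perform any computation, but they access $C$ only through products with $C$ and $C^T$.

For $1\le r\le d\le\ell$ and $\kappa\ge4$, let $\mathcal P(\ell,d,r,\kappa)$ be the class of instances of (1), with $m$ and $n$ arbitrary, such that

$$\operatorname{rank}X_{\rm opt}\le r,\qquad\sigma_{d+1}(G)\le\mu/2,\qquad\operatorname{cond}(H)\le\kappa .$$

For $d=\ell$ the middle condition is void. Throughout this class, $K\le\sqrt\kappa$, and $\varkappa\le\kappa$ whenever $X_{\rm opt}\neq0$.

We use the following case of [3, Theorem 2.1 of the arXiv version].

**Lemma 4** ([3]). *There are constants $c_1,c_2,c_3>0$ such that, for every sufficiently large $d$, some random symmetric $d\times d$ matrix $0\preceq M\preceq I$ has the following properties. Almost surely, $\lambda_1(M)\ge1-c_1d^{-2}$ and $\lambda_1(M)-\lambda_2(M)\ge c_2d^{-2}$. Any randomized estimate of $\lambda_1(M)$ from at most $d/2$ products with $M$ has error at least $1/(20d^2)$ with probability at least $c_3$.*

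**Theorem 3.** *Suppose that an algorithm uses at most $N$ products and returns an $\varepsilon$-solution with probability at least $2/3$ on each instance in $\mathcal P(\ell,d,r,\kappa)$. Then:*

*(i)* $N\ge r\big(\frac12(\sqrt\kappa-1)\log(1/\varepsilon)-1\big)$.

*(ii) There are absolute constants $c,d_0>0$ such that $N\ge cd$ whenever $d\ge d_0$ and $\varepsilon\le d^{-6}$.*

*Proof.* (i) Let $\Omega=[-1,-\kappa^{-1/2}]\cup[\kappa^{-1/2},1]$. For its complement in the Riemann sphere, let $\omega$ be the harmonic measure at $0$, and let $\gamma$ be the Green function with pole at infinity [19]. The measure $\omega$ is a probability measure on $\Omega$ without atoms. The substitution $y=x^2$ maps $\Omega$ to one interval and gives

$$\gamma(0)=\frac12\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac1{\sqrt\kappa-1}.$$

Put $k=N+r$. If $\pi$ is a polynomial of degree at most $k$ with $\pi(0)=1$, then $\log|\pi|-k\gamma$ is subharmonic off $\Omega$, including at infinity. Hence

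$$\int\log|\pi|\,d\omega\ge-k\gamma(0).\tag{16}$$

*The instances.* Let $C$ be a symmetric $n\times n$ matrix with Haar-distributed eigenvectors. Choose its eigenvalues in $\Omega$ so that their empirical distribution tends to $\omega$ as $n\to\infty$. Let $E$ consist of the first $r$ columns of $I_n$, and put $D=(E\ \ 0)$. For every $\mu>0$ this instance belongs to the class.

*What the products reveal.* Condition on the algorithm's random bits; the estimates below are uniform in them. Let $y_1,\dots,y_N$ be its query vectors, and let $y_{N+1},\dots,y_k$ be the first $r$ columns of its output. Put $\mathcal S_0=\mathcal R(E)$. As a function of $Cy_1,\dots,Cy_{t-1}$, choose a unit vector $z_t\perp\mathcal S_{t-1}$ with $y_t\in\mathcal S_{t-1}+\operatorname{span}\{z_t\}$. Then set $\mathcal S_t=\mathcal S_{t-1}+\operatorname{span}\{z_t,Cy_t\}$.

Conjugating $C$ by an orthogonal matrix that fixes $\mathcal S_{t-1}$ pointwise leaves the first $t-1$ answers unchanged. The conditional law of $C$ given those answers is therefore invariant under such conjugations. So, in computing the law of $z_t^TC^iz_t$ and of the projection of $C^iz_t$ on $\mathcal S_{t-1}$, we may replace $z_t$ by a fresh uniform unit vector in $\mathcal S_{t-1}^\perp$. Since $\dim\mathcal S_t\le r+2k$ and $\|C\|_2\le1$, the matrix $Z=(E,z_1,\dots,z_k)$ satisfies

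$$Z^TC^iZ\to\Big(\int x^i\,d\omega\Big)I\quad\text{in probability},\qquad0\le i\le2k .$$

The moment matrix $(\int x^{i+j}d\omega)_{i,j=0}^k$ is positive definite. For fixed $\xi\in(0,1)$, it follows that with probability tending to one,

$$\Big\|\sum_{i=0}^kC^iZF_i\Big\|_F^2\ge(1-\xi)\int\|F(x)\|_F^2\,d\omega\tag{17}$$

simultaneously for all matrix polynomials $F(x)=\sum_{i=0}^kF_ix^i$.

*The residual polynomial.* By construction, $Y=(y_1,\dots,y_k)$ satisfies $Y=ZB+CYT$ for some $B$ and some strictly upper triangular $T$. Hence $Y=\sum_{i<k}C^iZBT^i$. Let $J$ consist of the last $r$ columns of $I_k$. Then

$$E-CYJ=\sum_iC^iZF_i,\qquad\text{where}\quad F(x)=\begin{pmatrix}I_r\\0\end{pmatrix}-xB(I-xT)^{-1}J .$$

Let $B_1$ consist of the first $r$ rows of $B$. Because $\det(I-xT)=1$, the top $r\times r$ block of $F(x)$ has determinant

$$\pi(x)=\det\big(I_k-x(T+JB_1)\big).$$

This polynomial has degree at most $k$, and $\pi(0)=1$. The arithmetic–geometric mean inequality gives $\|F(x)\|_F^2\ge r|\pi(x)|^{2/r}$. By Jensen's inequality, (16) and (17),

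$$\|E-CYJ\|_F^2\ge(1-\xi)\,r\,e^{-2k\gamma(0)/r}.$$

On the other hand, $f(0)=r/2$ and $f(X_{\rm opt})\le f(C^{-1}D)\le\mu r\sqrt\kappa$. An $\varepsilon$-solution therefore has $\|E-CYJ\|_F^2\le r(\varepsilon+2\mu\sqrt\kappa)$. For large $n$, the two bounds hold together with positive probability. Letting $\xi,\mu\to0$ gives $\varepsilon\ge e^{-2k\gamma(0)/r}$, which proves (i).

(ii) Take $M$ from Lemma 4, and put

$$C=\tfrac12(I+M),\qquad D=(I_d\ \ 0),\qquad a=\|C\|_2,\qquad h=\min\{c_2/4,\,1/100\}\,d^{-2}.$$

Then $\operatorname{cond}(H)\le4$. In an eigenbasis of $C$ with eigenvalues $a_i$, the first $d$ columns of $X_{\rm opt}$ form the diagonal matrix with entries $\max\{a_i-\mu,0\}/a_i^2$. The other columns vanish. Thus $X_{\rm opt}=0$ for $\mu\ge a$, and $\|X_{\rm opt}\|_F\ge h$ for $\mu\le a-h$. For $\mu>a-2h$ the rank is at most one, so the instance belongs to the class.

By (6), any $\varepsilon$-solution $X$ satisfies $\|X-X_{\rm opt}\|_F\le2d^{-5/2}$. This is less than $h/2$ when $d$ is large.

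Run the algorithm for $\mu=1-h,\,1-2h,\dots$, and stop at the first value for which $\|X\|_F>h/2$. If all runs succeed, we stop at some $\mu\in(a-2h,a)$. This happens within $c_1/(2hd^2)+2=O(1)$ values, and we try no more than that. Then $2\mu-1$ estimates $\lambda_1(M)$ with error less than $4h<1/(20d^2)$.

Taking a majority of $O(1)$ independent runs for each test makes the total failure probability smaller than $c_3$. The procedure uses $O(N)$ products with $M$, so Lemma 4 gives $N\ge cd$. ∎

**Remark 5.1.** Let $d=\ell$ be sufficiently large and $\varepsilon\le\min\{\ell^{-6},\kappa^{-1}\}$. By Theorem 3, every randomized algorithm for $\mathcal P(\ell,\ell,r,\kappa)$ needs

$$\Omega\big(\ell+r\sqrt\kappa\log(1/\varepsilon)\big)$$

products. The deterministic Algorithm 1 attains this within a factor $O(\log\kappa\cdot\log(\kappa\log(1/\varepsilon)))$. Likewise, for large $d$ and $\varepsilon\le d^{-6}$, Algorithm 2 is optimal on $\mathcal P(\ell,d,r,\kappa)$ up to logarithms of $\kappa$, $\ell$ and $1/\varepsilon$.

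## 6 Conclusions

For NNRLS, the number of right-hand sides need not multiply the number of Krylov steps. After one full block, steps of width $\widetilde O(r)$ retain the accelerated rate, giving $3\ell+\widetilde O(r\sqrt\varkappa)$ products in total. A randomized two-sided variant replaces $\ell$ by the number of singular values of $C^TD$ above $\mu/2$. At high accuracy, both bounds are worst-case optimal up to logarithmic factors on the classes of Section 5. This answers the large-$\ell$ question of [8] in terms of matrix–vector products.

We have not analyzed rounding errors or inexact solution of the projected problems, and we report no numerical experiments. It also remains open whether the factor $L$ in (2) is necessary.
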